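\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\ave}{ave}
\newtheorem{theorem}{Theorem}
\newtheorem*{claim}{Claim}

\begin{document}

\begin{center}
{\Large\sc U-statistical inference with a group of size one:\\ short proofs and a correction}\\[0.6cm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
The significance clustering methods of Valk and Cybis rest on two limit theorems for a U-statistic $B_n$ that compares one observation with the rest of the sample. We prove the first, for increasing sample size, at full strength and with a rate, by a single count of overlapping pairs. The second and central one asserts asymptotic normality for increasing dimension. It cannot be proved at full strength, because it is false as stated: for random sinusoids compared by squared Euclidean distance, all its hypotheses hold and the standardized statistic tends to zero almost surely. We give a corrected theorem that allows dependent and heterogeneous coordinates, needs no moments above the second for the kernel, and holds for any sequence of sample sizes. Its proof is short and invokes no central limit theorem. None of its three hypotheses can be omitted.

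\section{Introduction}

A clustering algorithm will divide a dataset whether or not the underlying population has any group structure. Significance tests guard against such spurious divisions, but they require the null distribution of a measure of separation. For high dimension low sample size (HDLSS) data, this distribution is usually approximated by letting the dimension $L$ grow while the sample size $n$ stays small. We study here when that approximation is valid for one such measure, and how simply it can be justified.

The measure is the statistic $B_n$, which contrasts distances between and within groups. It belongs to the U-statistics framework of \citet{Hoeffding1948}, and its asymptotic behaviour for groups with at least two elements is studied by \citet{Pinheiro2009}. \citet{Cybis2018} use it to test the homogeneity of a sample. To obtain a hierarchical method, \citet{Valk2018} extend $B_n$ to groups of size one and state two limit theorems, one for $n\to\infty$ and one for $L\to\infty$. They identify the second as the central one for HDLSS data. \citet{Bello2021} carry both statements over to three groups. For $n\to\infty$ their argument combines the Hoeffding decomposition, the law of large numbers, a variance calculation and Slutsky's theorem. For $L\to\infty$ it bounds the variances of the Hoeffding components by $O(1/L)$ and then concludes normality.

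Second moment bounds, however, do not imply normality. \citet{Janson1988} shows that the central limit theorem can fail for stationary pairwise independent sequences, and \citet{Avanzi2020} review later examples. Positive results need stronger control of dependence, such as the condition on maximal correlations used by \citet{Ibragimov1975} for stationary sequences and by \citet{Utev1990} for triangular arrays.

We show that this gap cannot be closed: Theorem 2 of \citet{Valk2018} is false, so it has no proof, simple or otherwise. What we prove is their Theorem 1 in full and their Theorem 2 under amended hypotheses. Our references are to the statements in the arXiv version of their paper. We have not seen its supplementary proofs or the journal text, and our description of the existing arguments is based on \citet{Bello2021}.

The paper is organized as follows. Section 2.1 writes $B_n$ as a single average, which is the only representation we need. Section 2.2 treats increasing sample size. Section 2.3 presents the counterexample, and Section 2.4 the corrected theorem. Section 3 checks its hypotheses in some standard models. All proofs are given in the supplementary material at the end of the paper.

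\section{Methods}

\subsection{The statistic $B_n$ for a group of size one}

Let $X_1,\dots,X_n$, with $n\geq3$, be i.i.d.\ random vectors in $\R^L$, and let $\phi$ be a symmetric kernel with $\E[\phi(X_1,X_2)^2]<\infty$. For the groups $G_1=\{X_1\}$ and $G_2=\{X_2,\dots,X_n\}$, \citet{Valk2018} define
\[
B_n=\frac1n\left(\frac{1}{n-1}\sum_{j=2}^n\phi(X_1,X_j)-\binom{n-1}{2}^{-1}\sum_{2\leq j<k\leq n}\phi(X_j,X_k)\right).
\]
Write $\ave_{j,k}$ for the average over ordered pairs of distinct indices in $\{2,\dots,n\}$. Then
\begin{equation}\label{average}
T:=nB_n=\ave_{j,k}\,\big[\phi(X_1,X_j)-\phi(X_j,X_k)\big].
\end{equation}
We denote the $L^2$ norm of a random variable by $\|\cdot\|$ and set
\[
\psi_1(x)=\E[\phi(x,X_2)]-\E[\phi(X_1,X_2)],\qquad \sigma_1=\|\psi_1(X_1)\|,\qquad s^2=\var(\phi(X_1,X_2)),
\]
and $V_n=\var(B_n)$. Given $X_1$, each term of \eqref{average} has mean $\psi_1(X_1)$. Consequently
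\begin{equation}\label{basic}
\E[T]=0,\qquad \|T\|\geq\sigma_1,\qquad V_n^{-1/2}B_n=T/\|T\|,
\end{equation}
the last whenever $V_n>0$.

\subsection{Increasing sample size}

The following result contains Theorem 1 of \citet{Valk2018}, under the same hypotheses.

\begin{theorem}\label{thm_n}\rm
If $\sigma_1>0$, then for all $n\geq3$ and all $L$,
\begin{equation}\label{rate}
\left\|V_n^{-1/2}B_n-\frac{\psi_1(X_1)}{\sigma_1}\right\|\leq\frac{8s}{\sigma_1\sqrt{n-1}}.
\end{equation}
In particular, $V_n^{-1/2}B_n\xrightarrow{D}\psi_1(X_1)/\sigma_1$ as $n\to\infty$.
\end{theorem}

The proof, in Section S1, applies the pair counting of \citet{Hoeffding1948} once, conditionally on $X_1$. That one estimate controls both the statistic and its normalization. It replaces the second order decomposition, the law of large numbers, the formula for $V_n$ and Slutsky's theorem.

\subsection{Increasing dimension: a counterexample}

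From now on $X_{\ell i}$ is coordinate $\ell$ of $X_i$, and the kernel has the form
\begin{equation}\label{additive}
\phi(X_i,X_j)=\frac1L\sum_{\ell=1}^L\phi^*(X_{\ell i},X_{\ell j}),
\end{equation}
with $\phi^*$ symmetric. Put $\phi_1^*(X_{\ell i})=\E[\phi^*(X_{\ell i},X_{\ell j})\mid X_{\ell i}]$ for $j\neq i$.

\begin{claim}[Theorem 2 of Valk and Cybis]\rm
Suppose that $\sigma_1>0$, $\var(\phi_1^*(X_{\ell i}))>0$, $\var(\phi^*(X_{\ell i},X_{\ell j}))<\infty$, and
\begin{equation}\label{covcond}
\sum_{\ell<m}\E[\phi^*(X_{\ell i},X_{\ell j})\phi^*(X_{mi},X_{mj})]=O(L),\qquad
\sum_{\ell<m}\E[\phi_1^*(X_{\ell i})\phi_1^*(X_{mj})]=O(L).
\end{equation}
Then $V_n^{-1/2}B_n\xrightarrow{D}N(0,1)$ as $L\to\infty$.
\end{claim}

The printed conditions admit several readings. The sums may end at $n$ or at $L$, the moments may be raw or centred, and the second sum may be intended with $j=i$. The next result covers all of these, since every summand vanishes.

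\begin{theorem}\label{thm_false}\rm
Let $\alpha_1,\beta_1,\alpha_2,\beta_2,\dots$ be independent and uniform on $[0,2\pi)$, and take
\[
X_{\ell i}=\cos(\alpha_i+\ell\beta_i),\qquad \phi^*(x,y)=(x-y)^2-1.
\]
All hypotheses of the Claim hold, and every summand in \eqref{covcond} is zero. Nevertheless, for each fixed $n\geq3$,
\[
V_n^{-1/2}B_n\longrightarrow0\quad\mbox{almost surely as}\quad L\to\infty.
\]
The same limit holds in probability along any sequence $n=n(L)\geq3$.
\end{theorem}

The proof is in Section S2. Using a random arithmetic progression on the circle to defeat the central limit theorem is an idea from \citet{Janson1988}. What we add is that the cancellation survives in $B_n$.

The constant $-1$ only centres the kernel and cancels in \eqref{average}, so this $B_n$ is exactly the statistic for the squared Euclidean distance. The data are bounded, with dispersion matrix $I/2$. Moreover, the coordinates are identically distributed and pairwise independent. Hence no condition on the laws of pairs of coordinates can distinguish this example from a model with i.i.d.\ coordinates. The example also refutes Theorem 2 of \citet{Bello2021}, as shown at the end of Section S2.

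\subsection{Increasing dimension: a corrected theorem}

The maximal correlation of two random vectors is the supremum of the correlations between square integrable functions of the one and of the other. We allow the law of $X_1$ to depend on $L$. For $q\geq1$, let $\rho(q)$ be the supremum, over $L$ and $\ell$, of the maximal correlation between
\[
(X_{11},\dots,X_{\ell1})\quad\mbox{and}\quad(X_{\ell+q,1},\dots,X_{L1}).
\]
This coefficient concerns a single observation. Also let $\xi_\ell=\phi^*(X_{\ell1},X_{\ell2})-\E[\phi^*(X_{\ell1},X_{\ell2})]$.

\begin{theorem}\label{thm_L}\rm
Let $\phi$ be as in \eqref{additive}, and let $n=n(L)\geq3$ be any sequence, constant or not. Suppose that
\begin{itemize}
\item[(A)] the variables $\xi_\ell^2$, over all $\ell$ and $L$, are uniformly integrable;
\item[(B)] $\liminf_{L\to\infty}Ln^2V_n>0$, which by \eqref{basic} holds if $\liminf_{L\to\infty}L\sigma_1^2>0$;
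\item[(C)] $\sum_{r\geq0}\rho(2^r)<\infty$.
\end{itemize}
Then
\[
V_n^{-1/2}B_n\xrightarrow{D}N(0,1)\quad\mbox{as}\quad L\to\infty.
\]
The conclusion can fail if any one of (A), (B) and (C) is omitted, even when all hypotheses of the Claim are added.
\end{theorem}

The proof is in Section S3. Conditions (A) and (B) are uniform counterparts of the finiteness and positivity of variances in the Claim. Condition (C) takes the place of \eqref{covcond}, and permits decay as slow as $\rho(q)=O((\log q)^{-1-\delta})$ with $\delta>0$.

Condition (C) is due to \citet{Ibragimov1975}. After the first step of our proof, the convergence could be deduced from Theorem 4.1 of \citet{Utev1990}, so we claim no new central limit theorem for mixing arrays. We give a direct argument instead, in which one covariance inequality is applied first to the identity function and then to the exponential. Doubling the block length is the classical technique under (C); see \citet{Ibragimov1975} and \citet{Bradley2007}.

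\section{Applications}

\subsection{Independent coordinates}

Suppose the coordinates are i.i.d.\ with a fixed law, and that $\var(\phi^*(X_{11},X_{12}))<\infty$ and $\var(\phi_1^*(X_{11}))>0$. Then (A) holds because the $\xi_\ell$ share one law, (B) holds because $L\sigma_1^2=\var(\phi_1^*(X_{11}))$, and $\rho\equiv0$. Thus the Claim is true in this case. This includes the Gaussian null model simulated by \citet{Valk2018}, so our counterexample does not conflict with their numerical results.

\subsection{Locally dependent coordinates}

Suppose that $\rho(q)=0$ for large $q$, as happens for a moving average of finite order with independent innovations. Then (C) holds. For a bounded kernel, such as the Hamming kernel used with genetic markers, (A) is automatic and only (B) needs checking. For the squared Euclidean distance and a Gaussian moving average with unit variances and dispersion matrix $\Sigma$, the $\xi_\ell$ share one law and $L\sigma_1^2=2\,\mathrm{tr}(\Sigma^2)/L\geq2$. Theorem \ref{thm_L} therefore applies, whatever the relation between $n$ and $L$.

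\section*{Supplementary material}

\subsection*{S1\quad Proof of Theorem \ref{thm_n}}

Let $D_{jk}=\phi(X_1,X_j)-\phi(X_j,X_k)-\psi_1(X_1)$. Subtracting a conditional mean does not increase the $L^2$ norm, so $\|D_{jk}\|\leq2s$. Given $X_1$, the $D_{jk}$ are centred, and two of them with disjoint index pairs are independent. Such terms are therefore orthogonal. A given pair meets at most a fraction $4/(n-1)$ of all pairs, so by \eqref{average} and the Cauchy--Schwarz inequality,
\[
\|T-\psi_1(X_1)\|^2=\Big\|\ave_{j,k}D_{jk}\Big\|^2\leq\frac{16s^2}{n-1}.
\]
By the triangle inequality,
\[
\left\|\frac{T}{\|T\|}-\frac{\psi_1(X_1)}{\sigma_1}\right\|
\leq\frac{\big|\|T\|-\sigma_1\big|+\|T-\psi_1(X_1)\|}{\sigma_1}
\leq\frac{2\|T-\psi_1(X_1)\|}{\sigma_1},
\]
which gives \eqref{rate}.\qed

\subsection*{S2\quad Proof of Theorem \ref{thm_false}}

\noindent{\bf The hypotheses.}
Write $\gamma_{\ell i}=\alpha_i+\ell\beta_i$ modulo $2\pi$. This angle is uniform and independent of $\beta_i$. For $m\neq\ell$, the increment $(m-\ell)\beta_i$ is uniform modulo $2\pi$, so $\gamma_{\ell i}$ and $\gamma_{mi}$ are independent. Since the observations are independent, so are the two vectors $(X_{\ell i})_{i\leq n}$ and $(X_{mi})_{i\leq n}$. For $i\neq j$,
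\begin{equation}\label{trig}
\phi^*(X_{\ell i},X_{\ell j})=\tfrac12\cos2\gamma_{\ell i}+\tfrac12\cos2\gamma_{\ell j}-\cos(\gamma_{\ell i}+\gamma_{\ell j})-\cos(\gamma_{\ell i}-\gamma_{\ell j}).
\end{equation}
This variable is bounded and centred, and $\phi_1^*(X_{\ell i})=\frac12\cos2\gamma_{\ell i}$ is centred with variance $1/8$. Every summand in \eqref{covcond} is thus the mean of a product of independent centred variables, and vanishes. Also $\sigma_1^2=1/(8L)>0$.

\medskip\noindent{\bf The limit.}
Summing a geometric series gives
\[
\Big|\sum_{\ell=1}^L\cos(a+\ell b)\Big|\leq\frac{1}{|\sin(b/2)|}\qquad\mbox{for } b\notin2\pi\mathbb{Z}.
\]
Almost surely none of the frequencies $2\beta_i$ and $\beta_i\pm\beta_j$, $i\neq j$, lies in $2\pi\mathbb{Z}$. By \eqref{trig}, each $L\phi(X_i,X_j)$ then stays bounded as $L\to\infty$. For fixed $n$ so does $LT$, and \eqref{basic} yields
\[
|V_n^{-1/2}B_n|\leq\frac{|T|}{\sigma_1}=\sqrt{\frac8L}\;|LT|\longrightarrow0\quad\mbox{almost surely}.
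\]

Next suppose $n(L)\to\infty$. By pairwise independence, $s/\sigma_1$ does not depend on $L$. Theorem \ref{thm_n} then shows that $V_n^{-1/2}B_n$ differs by $o(1)$ in $L^2$ from
\[
\frac{\psi_1(X_1)}{\sigma_1}=\sqrt{\frac2L}\sum_{\ell=1}^L\cos2\gamma_{\ell1},
\]
which tends to zero almost surely. For general $n(L)$, every subsequence has a further subsequence on which $n$ is constant or tends to infinity. Convergence in probability follows.\qed

\medskip
For fixed group sizes, the three group statistic of \citet{Bello2021} with $G_1=\{X_1\}$ is also a fixed linear combination of the $\phi(X_i,X_j)$, $i\neq j$. Its conditional mean given $X_1$ is $2\psi_1(X_1)/n$, so its standard deviation is at least $2\sigma_1/n$. The argument for fixed $n$ therefore applies to it as well.

\subsection*{S3\quad Proof of Theorem \ref{thm_L}}

For complex random variables we write $\cov(F,G)=\E[FG]-\E[F]\E[G]$. All suprema below include the supremum over $L$.

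\medskip\noindent{\bf Reduction to a sum over coordinates.}
By \eqref{average} and \eqref{additive},
\[
S:=LT=\sum_{\ell=1}^LY_\ell,\qquad Y_\ell=\ave_{j,k}\,\big[\phi^*(X_{\ell1},X_{\ell j})-\phi^*(X_{\ell j},X_{\ell k})\big].
\]
Set $Y_\ell=0$ for $\ell>L$. Each $Y_\ell$ is centred. By convexity, $Y_\ell^2$ is at most an average of variables distributed as $4\xi_\ell^2$. Averaging preserves uniform integrability, so by (A) the $Y_\ell^2$ are uniformly integrable and $M=\sup\|Y_\ell\|$ is finite.

If $F$ is a square integrable function of $(Y_m)_{m\leq\ell}$ and $G$ is one of $(Y_m)_{m\geq\ell+q}$, then
\begin{equation}\label{tensor}
|\cov(F,G)|\leq\rho(q)\,\|F\|\,\|G\|.
\end{equation}
This is the tensorization property of maximal correlation \citep{Csaki1963,Witsenhausen1975}, whose proof we recall. For one observation, consider conditional expectation given coordinates $1,\dots,\ell$, acting on functions of coordinates $\ell+q,\dots,L$. It fixes constants, and maps centred functions to centred functions with norm at most $\rho(q)$. For $n$ independent observations, the corresponding operator is its $n$th tensor power. Splitting each factor into constants and centred functions makes this power an orthogonal direct sum. Every summand except the one on constants has a centred factor, and so has norm at most $\rho(q)$. This gives \eqref{tensor}.

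\medskip\noindent{\bf The covariance inequality.}
Call a sum of $2^r$ consecutive $Y_\ell$ a \emph{block of level $r$}. Put
\[
\varepsilon_r=\rho\big(2^{\lfloor r/4\rfloor}\big)+2^{1-r/4},\qquad v_r=M^2\prod_{0\leq h<r}(1+\varepsilon_h).
\]
By (C), $\sum_r\varepsilon_r<\infty$, so $v_r$ increases to a finite limit $v$. We show that, for consecutive blocks $A,A'$ of level $r$ and any $1$-Lipschitz function $f:\R\to\mathbb{C}$,
\begin{equation}\label{key}
\|A\|^2\leq2^rv_r\qquad\mbox{and}\qquad|\cov(f(A),f(A'))|\leq2^rv_r\varepsilon_r.
\end{equation}
The first bound holds at level $0$. Assume it for all blocks of level $r$. We may take $f(0)=0$, so that $|f(x)|\leq|x|$. Let $q=2^{\lfloor r/4\rfloor}$, and let $A''$ be $A'$ with its first $q$ terms removed, so that $\|A'-A''\|\leq qM$. Apply \eqref{tensor} to $f(A)$ and $f(A'')$, and the Cauchy--Schwarz inequality to $f(A)$ and $f(A')-f(A'')$. Since $\rho(q)\leq1$ and $M\leq\sqrt{v_r}$,
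\[
|\cov(f(A),f(A'))|\leq\rho(q)\|A\|\big(\|A'\|+qM\big)+\|A\|\,qM\leq2^rv_r\big(\rho(q)+2q\,2^{-r/2}\big)\leq2^rv_r\varepsilon_r.
\]
This is the second bound. Taking $f(x)=x$ gives $\|A+A'\|^2\leq2^{r+1}v_r(1+\varepsilon_r)$, which is the first bound at level $r+1$.

\medskip\noindent{\bf Comparison with the normal law.}
For $t\neq0$, let
\[
\Delta_r(t)=\frac{1}{2^rt^2}\sup_A\Big|\E[e^{\ii tA}]-e^{-t^2\|A\|^2/2}\Big|,
\]
where $A$ ranges over blocks of level $r$. Using \eqref{key} with $f(x)=e^{\ii tx}/t$ and with $f(x)=x$, we get
\begin{align*}
\Big|\E[e^{\ii t(A+A')}]-\E[e^{\ii tA}]\,\E[e^{\ii tA'}]\Big|&\leq2^rt^2v\varepsilon_r,\\
\Big|e^{-t^2\|A+A'\|^2/2}-e^{-t^2\|A\|^2/2}\,e^{-t^2\|A'\|^2/2}\Big|&\leq t^2|\cov(A,A')|\leq2^rt^2v\varepsilon_r.
\end{align*}
The two products differ by at most $2\cdot2^rt^2\Delta_r(t)$, because all their factors have modulus at most one. Hence
\begin{equation}\label{recursion}
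\Delta_{r+1}(t)\leq\Delta_r(t)+v\varepsilon_r.
\end{equation}
At a fixed level $R$ the squared blocks are uniformly integrable, since the $Y_\ell^2$ are. Taylor's formula therefore gives
\begin{equation}\label{base}
\Delta_R(t)\leq\sup_A\Big(\E\big[A^2\min(1,|tA|)\big]+t^2\|A\|^4\Big)\longrightarrow0\quad\mbox{as}\quad t\to0.
\end{equation}

Now choose $r$ with $L\leq2^r<2L$, so that $S$ is a block of level $r$. By (B), there is $c>0$ with $\|S\|^2=L^2n^2V_n\geq cL$ for large $L$. Fix $u\neq0$ and $R$, and put $t=u/\|S\|$, which tends to zero. For large $L$, \eqref{recursion} gives
\[
\Big|\E[e^{\ii uS/\|S\|}]-e^{-u^2/2}\Big|\leq2^rt^2\Delta_r(t)\leq\frac{2u^2}{c}\Big(\Delta_R(t)+v\sum_{h\geq R}\varepsilon_h\Big).
\]
Let $L\to\infty$, using \eqref{base}, and then $R\to\infty$. By L\'evy's continuity theorem, $V_n^{-1/2}B_n=S/\|S\|$ converges in distribution to $N(0,1)$.

\medskip\noindent{\bf No hypothesis can be omitted.}
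The example of Theorem \ref{thm_false} satisfies (A) and (B), so (C) cannot be omitted. For the other two, take $\phi^*(x,y)=x+y$ and $X_{\ell i}=\lambda^\ell\eta_{\ell i}$, where the $\eta_{\ell i}$ are independent symmetric signs and $\lambda\in\{1/2,2\}$. The hypotheses of the Claim hold, and so does (C). Condition (A) holds for $\lambda=1/2$, and (B) holds for $\lambda=2$. In both cases $|Y_\ell|\leq2\lambda^\ell$ and $\|S\|^2\geq\sum_{\ell\leq L}\lambda^{2\ell}$, so
\[
|V_n^{-1/2}B_n|\leq\frac{2\sum_{\ell\leq L}\lambda^\ell}{\max_{\ell\leq L}\lambda^\ell}\leq4.
\]
This excludes a standard normal limit.\qed

\begin{thebibliography}{99}

\bibitem[Avanzi et al.(2020)]{Avanzi2020}
Avanzi, B., Boglioni Beaulieu, G., Lafaye de Micheaux, P., Ouimet, F. and Wong, B. (2020). A counterexample to the central limit theorem for pairwise independent random variables having a common arbitrary margin. arXiv:2003.01350.

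\bibitem[Bello et al.(2021)]{Bello2021}
Bello, D. Z., Valk, M. and Cybis, G. B. (2021). Clustering inference in multiple groups. arXiv:2106.09115.

\bibitem[Bradley(2007)]{Bradley2007}
Bradley, R. C. (2007). \emph{Introduction to Strong Mixing Conditions}, Vol.~1. Kendrick Press.

\bibitem[Cs\'aki and Fischer(1963)]{Csaki1963}
Cs\'aki, P. and Fischer, J. (1963). On the general notion of maximal correlation. \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.} 8, 27--51.

\bibitem[Cybis et al.(2018)]{Cybis2018}
Cybis, G. B., Valk, M. and Lopes, S. R. C. (2018). Clustering and classification problems in genetics through U-statistics. \emph{Journal of Statistical Computation and Simulation} 88. Preprint arXiv:1606.03376.

\bibitem[Hoeffding(1948)]{Hoeffding1948}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.

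\bibitem[Ibragimov(1975)]{Ibragimov1975}
Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. \emph{Theory of Probability and its Applications} 20, 135--141.

\bibitem[Janson(1988)]{Janson1988}
Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. \emph{Stochastics} 23, 439--448.

\bibitem[Pinheiro et al.(2009)]{Pinheiro2009}
Pinheiro, A., Sen, P. K. and Pinheiro, H. P. (2009). Decomposability of high-dimensional diversity measures: quasi-U-statistics, martingales and nonstandard asymptotics. \emph{Journal of Multivariate Analysis} 100, 1645--1656.

\bibitem[Utev(1990)]{Utev1990}
Utev, S. A. (1990). Central limit theorem for dependent random variables. In \emph{Probability Theory and Mathematical Statistics}, Vol.~II, 519--528. Mokslas, Vilnius.

\bibitem[Valk and Cybis(2018)]{Valk2018}
Valk, M. and Cybis, G. B. (2018). U-statistical inference for hierarchical clustering. arXiv:1805.12179. Journal version in \emph{Journal of Computational and Graphical Statistics} 30(1), 2021.

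\bibitem[Witsenhausen(1975)]{Witsenhausen1975}
Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. \emph{SIAM Journal on Applied Mathematics} 28, 100--113.

\end{thebibliography}

\end{document}
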